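\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\I}{\mathcal I}
\newcommand{\M}{\mathcal M}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title{Necessary and Sufficient Conditions in the Functional Central Limit Theorem for Non-stationary Dependent Random Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We characterize convergence to a Brownian sheet for non-stationary triangular arrays of random fields in any dimension. The fields are either $m$-dependent in the martingale sense, with bounded sum of variances, or satisfy a condition of Hannan or Maxwell--Woodroofe type for commuting filtrations. Suppose the second moments of the sums over boxes converge to those of the sheet. Then the invariance principle holds if and only if the first absolute moments do too and the jumps of the partial sum process vanish. Under a Lindeberg condition on slabs, which follows from uniform square integrability, it is also equivalent to convergence of conditional second moments in one coordinate direction. This corrects and extends a theorem of Tseng (2019).
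\end{abstract}

\section{Introduction}

This paper gives necessary and sufficient conditions for the invariance principle in a class of dependent random fields with no stationarity. The starting point is Theorem 4.1 of Tseng (2019). It concerns planar fields with uniformly integrable squares that are $m$-dependent in the martingale sense. It asserts convergence to the Brownian sheet when conditional variances given a lower-left quadrant converge. That hypothesis is not sufficient, as Example~\ref{ex:product} shows. We replace it by exact conditions. We also allow any dimension, triangular arrays, dependence of infinite range and a heteroscedastic limit, and our main criterion needs no uniform integrability.

Write $X_n(R)$ for the normalized sum over a box $R\subset[0,1]^d$, and let $\mu$ be a finite measure with atomless marginals. Suppose the field satisfies the dependence condition (D) of Section~\ref{sec:fields} and $EX_n(R)^2\to\mu(R)$ for every box. Theorem~\ref{thm:main} says that $X_n$ converges to the Brownian sheet with variance measure $\mu$ if and only if its largest jump tends to zero in probability and
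$$
E|X_n(R)|\to\sqrt{2\mu(R)/\pi}\qquad\text{for every box }R.
$$
No conditioning enters this criterion. For sufficiency, $EX_n(R)^4\to3\mu(R)^2$ may replace the display. For orthomartingale differences the condition on jumps can be dropped, and neither a Lindeberg condition nor commuting filtrations are needed. Under (D) and a Lindeberg condition on slabs, Theorem~\ref{thm:cond} gives a conditional variance criterion that is also necessary and sufficient. It conditions on half-spaces in a single direction.

For stationary fields with commuting filtrations, limit theorems are due to Voln\'y (2015, 2019) for orthomartingale differences, Voln\'y and Wang (2014) under Hannan's condition, Peligrad and Zhang (2018) and Giraudo (2018) under the Maxwell--Woodroofe condition, and Cuny, Dedecker and Merlev\`ede (2026) under $L^1$ criteria. Gaussian limits are typically obtained there from ergodicity of one shift, which is unavailable here. Without stationarity, McLeish (1977) and Merlev\`ede, Peligrad and Utev (2019) give sufficient projective conditions in dimension one, and Bradley and Tone (2017) prove a central limit theorem for mixing fields. Dedecker and Merlev\`ede (2002) characterize the conditional central limit theorem for stationary sequences. Absolute moments were used to detect normality by Dehling, Denker and Philipp (1986) for stationary mixing sequences, and by Peligrad and Utev (2006) through processes with independent increments. Here asymptotic independence of the increments is a conclusion rather than a hypothesis. We know of no earlier characterization for non-stationary fields under projective conditions.

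Section~\ref{sec:prelim} treats tightness and identification of the limit for fields that are close to martingales. Section~\ref{sec:fields} introduces the dependence conditions and proves a maximal inequality. Section~\ref{sec:ip} contains the theorems and three examples.

\section{Preliminary Facts}\label{sec:prelim}

\subsection{$D([0,1]^d)$}

For each $n$, let $N=N(n)\in\mathbb N^d$, where $\min_qN_q\to\infty$. Let $\xi_k=\xi_{n,k}$, $1\le k\le N$, be square integrable random variables; the order is coordinatewise. Put
$$
S_k=\sum_{1\le j\le k}\xi_j,\qquad S^*=\max_{0\le k\le N}|S_k|,\qquad
X_n(t)=S_{(\lfloor N_1t_1\rfloor,\dots,\lfloor N_dt_d\rfloor)} .
$$
The largest jump is $\omega_n=\max|S_k-S_{k'}|$, taken over nearest neighbours $k,k'$. We view $X_n$ as an element of the Skorohod space $D([0,1]^d)$ of Bickel and Wichura (1971), and write $\Rightarrow$ for weak convergence.

A \emph{box} is a set $R=(s,t]=\prod_q(s_q,t_q]\subset(0,1]^d$. For a field $X$ on $[0,1]^d$, $X(R)$ is its rectangular increment over $R$.

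Throughout, $\mu$ is a finite measure on $(0,1]^d$ whose marginal distribution functions $F_q$ are continuous. The Brownian sheet $W_\mu$ is the centered Gaussian field with covariance $\mu((0,s\wedge t])$. Since $E(W_\mu(s)-W_\mu(t))^2\le\sum_q|F_q(s_q)-F_q(t_q)|$, Dudley's entropy criterion gives a continuous version, and its supremum has all moments. Let $\gamma_p$ be the $p$-th absolute moment of $N(0,1)$. For $p>0$ consider the condition
\begin{equation}\tag{M$_p$}
E|X_n(R)|^p\to\gamma_p\,\mu(R)^{p/2}\qquad\text{for every box }R.
\end{equation}

For each $n$ and each direction $q$ we are given a filtration $(\F^q_i)_{i\in\mathbb Z}$, with conditional expectations $E^q_i$. A multiparameter filtration provides these through $\F^q_i=\bigvee_{k_q\le i}\F_k$. By Doob's inequality, the operator $\M_qf=\sup_iE^q_i|f|$ has norm at most $r/(r-1)$ on $L^r$ for $r>1$. Let $t^{[q]}$ be $t$ with its $q$-th coordinate replaced by $1$, and set
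$$
\tilde X^q_n(t)=E^q_{\lfloor N_qt_q\rfloor}X_n(t^{[q]}),\qquad
\rho_n=\max_q\sup_t|X_n(t)-\tilde X^q_n(t)| .
$$
The next condition says that $X_n$ is asymptotically a martingale in each direction:
\begin{equation}\tag{A}
\|\rho_n\|_r\to0\qquad\text{for some }r\in(1,2).
\end{equation}

The following result is a multiparameter relative of the theorems of Loynes (1976) and Aldous (1989) for martingales.

\begin{prop}\label{prop:tight}
Assume {\rm(A)} and {\rm(M$_2$)}. If the finite-dimensional laws of $X_n$ converge to those of $W_\mu$, then $X_n\Rightarrow W_\mu$.
\end{prop}

\begin{proof}
Fix $K$ and let $t^-$ be $t$ rounded down to the grid $K^{-1}\mathbb Z^d$. Let $Z$ be the maximum of $|X_n(g)-X_n(g')|$ over neighbouring grid points. It is bounded in $L^2$ and converges in law to the same functional of $W_\mu$. Hence $\lim_K\lim_n\|Z\|_r=0$.

Let $\Gamma_q$ be the set of $t$ whose last $d-q$ coordinates are multiples of $1/K$. Put $w_q=\sup_{t\in\Gamma_q}|X_n(t)-X_n(t^-)|$, so that $w_0=0$. For $t\in\Gamma_q\setminus\Gamma_{q-1}$, let $t',t''\in\Gamma_{q-1}$ be obtained by rounding $t_q$ down and up. Then $|X_n(t'')-X_n(t')|\le2w_{q-1}+Z$, and
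$$
\tilde X^q_n(t)-\tilde X^q_n(t')=E^q_{\lfloor N_qt_q\rfloor}\big[\tilde X^q_n(t'')-\tilde X^q_n(t')\big].
$$
Therefore
$$
w_q\le w_{q-1}+2\rho_n+\M_q(2\rho_n+2w_{q-1}+Z).
$$
By induction $\|w_d\|_r\le C(\|\rho_n\|_r+\|Z\|_r)$, where $C$ depends only on $r$ and $d$. For fixed $K$, the field $t\mapsto X_n(t^-)$ converges weakly to $t\mapsto W_\mu(t^-)$, and the latter tends uniformly to $W_\mu$ as $K\to\infty$. The converging-together theorem (Billingsley, 1968, Theorem 4.2) completes the proof.
\end{proof}

\subsection{Asymptotic Gaussianity}

Two unconditional moments of the increments identify Brownian motion among square integrable martingales. No path continuity is assumed. The local approximation in the proof is familiar from the theory of realized power variation (Jacod and Protter, 2012).

\begin{lemma}\label{lem:two}
Let $(M_u)_{0\le u\le1}$ be a martingale with $M_0=0$. Let $v$ be continuous and nondecreasing with $v(0)=0$, and let $0<a<b<\infty$. Suppose that the increments over every interval satisfy
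$$
E(\Delta M)^2\le\Delta v,\qquad E|\Delta M|^a\ge\gamma_a(\Delta v)^{a/2},\qquad E|\Delta M|^b\le\gamma_b(\Delta v)^{b/2}.
$$
Then $M$ has the law of $\beta\circ v$, where $\beta$ is a standard Brownian motion.
\end{lemma}

\begin{proof}
We have $M_u=M_{u'}$ a.s.\ whenever $v(u)=v(u')$. The case $v(1)=0$ is trivial. Otherwise a deterministic time change and a scaling reduce the lemma to $v(u)=u$. Being continuous in $L^2$, $M$ has a c\`adl\`ag version that is a martingale for the usual augmentation of its filtration.

Let $M^c$ be its continuous martingale part. The Lebesgue decomposition of $d\langle M^c\rangle$ can be chosen predictable. That is, there are a predictable set $H$ and a predictable process $\sigma\ge0$ such that $1_H\,d\langle M^c\rangle=\sigma^2du$ and $1_{H^c}\,d\langle M^c\rangle$ is singular. Put $M'=\int1_H\,dM^c$ and $M''=M-M'$. On an extension of the space, $M'=\int\sigma\,d\beta$ for a Brownian motion $\beta$. The measure $d[M'']$ is a.s.\ singular, and
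\begin{equation}\label{eq:budget}
E\int_0^1\sigma_u^2\,du+E[M'']_1=EM_1^2\le1 .
\end{equation}

Let $U$ be uniform on $(0,1]$ and $g$ standard normal, independent of each other and of everything else. For $K=2^l$ and a process $Y$, let $Z_K(Y)$ be $\sqrt K$ times the increment of $Y$ over the interval $((j-1)/K,j/K]$ containing $U$.

Let $f_K(u)$ be $K$ times the increment of $[M'']$ over the interval containing $u$. Davis' inequality gives
$$
E|Z_K(M'')|\le C\,E\int_0^1f_K(u)^{1/2}\,du .
$$
By singularity $f_K\to0$ almost everywhere, and by \eqref{eq:budget} $f_K^{1/2}$ is bounded in $L^2(du\,dP)$. So $Z_K(M'')\to0$ in $L^1$.

Approximate $\sigma$ in $L^2(du\,dP)$ by a predictable step process $\sigma'$ on a dyadic grid. For large $K$, the variable $Z_K(\int\sigma'd\beta)$ has exactly the law of $\sigma'_Ug$. By the It\^o isometry, its $L^2$ distance from $Z_K(M')$ is $\|\sigma_U-\sigma'_U\|_2$. It follows that $Z_K(M)\Rightarrow\sigma_Ug$.

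By hypothesis $E|Z_K(M)|^b\le\gamma_b$ and $E|Z_K(M)|^a\ge\gamma_a$. Fatou's lemma for the first, and uniform integrability for the second, give $E\sigma_U^b\le1\le E\sigma_U^a$. The equality case of Jensen's inequality forces $\sigma_U=1$ a.s. Now \eqref{eq:budget} gives $M''=0$.
\end{proof}

Let $M$ be a square integrable field that vanishes when some coordinate is $0$, and put $\G^q_u=\sigma(M(t):t_q\le u)$. Call $M$ an \emph{orthomartingale} if, for every $q$, $M(t)$ is a $\G^q$-martingale in $t_q$ when the other coordinates are fixed. For a box $B\subset(0,1]^{d-1}$ write
$$
M^B_u=M((0,u]\times B),\qquad v_B(u)=\mu((0,u]\times B).
$$
When $d=1$, $B$ is omitted.

\begin{prop}\label{prop:sheet}
If $M$ is an orthomartingale and each $M^B$ has the law of $\beta\circ v_B$, then $M$ has the finite-dimensional laws of $W_\mu$.
\end{prop}

\begin{proof}
Take continuous versions of the $\G^1$-martingales $M^B$. Fix $u$ and put $Q(B,B')=[M^B,M^{B'}]_u$. On any finite family of boxes, $Q$ is a.s.\ positive semidefinite and additive in each argument, and $Q(B,B)=v_B(u)$. We claim that $Q(B,B')=0$ for disjoint $B,B'$.

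In some direction $q\ge2$, one of the two boxes, say $B$, lies entirely below the other. Cut $B'$ in that direction at points $a_0<\dots<a_K$ into slices $B_j$ with $v_{B_j}(u)\le\epsilon$. A union of consecutive slices is a box, and $v_B(u)$ is additive in $B$. So polarization gives $Q(B_i,B_j)=0$ for $i\ne j$. Bessel's inequality then yields
$$
\sum_jQ(B,B_j)^2\le\epsilon\,v_B(u).
$$
Next, $Q(B,B_j)$ is the $L^1$ limit of $\sum_IM(I\times B)M(I\times B_j)$ along partitions of $(0,u]$ into intervals $I$ with mesh tending to zero. Each summand is $\G^q_{a_j}$-measurable and has mean zero given $\G^q_{a_{j-1}}$. Thus the bounded variables $Q(B,B_j)$ are martingale differences in $j$, and
$$
EQ(B,B')^2=\sum_jEQ(B,B_j)^2\le\epsilon\,v_B(u).
$$
Letting $\epsilon\to0$ proves the claim.

For disjoint boxes $B^1,\dots,B^L$, the continuous martingale $(M^{B^1},\dots,M^{B^L})$ therefore has a deterministic diagonal covariation matrix. By L\'evy's characterization it is Gaussian, with independent components and independent increments. So the increments of $M$ over the cells of any finite grid have the same joint law as those of $W_\mu$.
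\end{proof}

\begin{lemma}\label{lem:limit}
Assume {\rm(A)} and {\rm(M$_2$)}. Every subsequence of $\{X_n\}$ has a further subsequence whose finite-dimensional laws converge. Every limit $M$ is an orthomartingale with $EM(R)^2\le\mu(R)$ for all boxes.
\end{lemma}

\begin{proof}
A diagonal argument gives convergence at the rational points. Changing one coordinate at a time, (M$_2$) gives
$$
\limsup_n\|X_n(t)-X_n(s)\|_2\le\sum_q|F_q(t_q)-F_q(s_q)|^{1/2}.
$$
So the limit extends to all points by $L^2$-continuity, and the convergence extends with it. The moment bound follows from Fatou's lemma.

Let $t,t'$ differ only in that $t_q<t'_q$. Let $\phi$ be a bounded continuous function of the values of a field at finitely many points with $q$-th coordinate at most $t_q$. Then
$$
E\big[\phi(\tilde X^q_n)\,(\tilde X^q_n(t')-\tilde X^q_n(t))\big]=0 .
$$
By (A), $\tilde X^q_n$ has the same limit as $X_n$, and its values are bounded in $L^2$. Hence the identity passes to $M$.
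\end{proof}

\section{$m$-dependent and Projective Fields}\label{sec:fields}

In this section intervals are intervals of integers. For a finite interval $J$, let $P^q_J=E^q_{\max J}-E^q_{\min J-1}$. For an array $x$ and a set $J$ of sites, let $x(J)=\sum_{k\in J}x_k$.

\begin{definition}
The array is \emph{$m$-dependent} if, for all $n$, $k$ and $q$, the variable $\xi_k$ is $\F^q_{k_q+m}$-measurable and $E^q_{k_q-m-1}\xi_k=0$.
\end{definition}

The case $m=0$ is that of orthomartingale differences. No commutation is required. Tseng (2019) phrases $m$-dependence with quadrants, but works with the expansion in equation (2) of that paper and with the maximal inequality for commuting filtrations. For a commuting filtration, that expansion implies the present definition.

\begin{definition}
Suppose $E^q_i$ and $E^{q'}_{i'}$ commute whenever $q\ne q'$. Give each direction $q$ one of two types. The type attaches to each index $\lambda_q$ a family of intervals $J\subset[1,N_q]$ and projections $\Pi_J$.

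(H) Here we require $\xi_k=\sum_{a\in\mathbb Z}P^q_{\{a\}}\xi_k$ in $L^2$. For $\lambda_q\in\mathbb Z$, take the singletons $J=\{a\}$ with $\Pi_J=P^q_{\{a-\lambda_q\}}$.

(MW) For $\lambda_q=-1$, take the singletons with $\Pi_J=P^q_J$. For $\lambda_q=l\ge0$, take the dyadic intervals $J=((a-1)2^l,a2^l]\subset[1,N_q]$ with $\Pi_J=\Id-P^q_J$.

For $\lambda=(\lambda_1,\dots,\lambda_d)$, summing over the products $J=J_1\times\dots\times J_d$ of such intervals, put
$$
c_n(\lambda)=\Big(\sum_J\|\Pi_{J_1}\cdots\Pi_{J_d}\,\xi(J)\|_2^2\Big)^{1/2}.
$$
The array is \emph{projective} if, for some choice of types,
$$
\sup_n\sum_\lambda c_n(\lambda)<\infty
\qquad\text{and}\qquad
\lim_{m\to\infty}\limsup_n\sum_{|\lambda|_\infty>m}c_n(\lambda)=0 .
$$
\end{definition}

To interpret this, let $\xi_k=\nu_k/\sqrt{N_1\cdots N_d}$ with a stationary field and filtration. If every direction has type (H), then $c_n(\lambda)=\|P^1_{\{-\lambda_1\}}\cdots P^d_{\{-\lambda_d\}}\nu_0\|_2$, and we recover Hannan's condition. If every direction has type (MW) and the field is adapted, then with $l_q=\max(\lambda_q,0)$,
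$$
c_n(\lambda)\le2^{-(l_1+\dots+l_d)/2}\Big\|E^1_1\cdots E^d_1\sum_{1\le k\le(2^{l_1},\dots,2^{l_d})}\nu_k\Big\|_2 .
$$
These are the terms of the dyadic Maxwell--Woodroofe series. Our dependence condition is:

\medskip
\noindent(D)\quad\emph{The array is projective, or it is $m$-dependent for some $m$ and $\sup_n\sum_kE\xi_k^2<\infty$.}
\medskip

We treat both cases by splitting $S$ into simple pieces. A \emph{scheme of range $b$} in direction $q$ is a family of disjoint intervals $J\subset[1,N_q]$ of length at most $b$. Each carries a projection $\Delta_J$ and a function $\chi_J:\{0,\dots,N_q\}\to\{0,1\}$. We require that $\chi_J(0)=0$, and that $\chi_J(i)\ne\chi_J(i-1)$ only if $J\subset(i-b,i]$. The scheme must be of one of two kinds.

\begin{itemize}
\item \emph{Martingale kind.} Here $\chi_J(i)=1\{i\ge\tau_J\}$ and $\Delta_J=P^q_{\tilde J}$, where $\tilde J\subset(\tau_J-b,\tau_J+b]$. The intervals $\tilde J$ are disjoint. Both they and the times $\tau_J$ are ordered like the $J$.
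\item \emph{Boundary kind.} Here $\Delta_J=\Id-P^q_J$. The functions $\chi_J$ have disjoint supports and vanish at multiples of $b$.
\end{itemize}

One scheme of range $b$ in each direction defines a \emph{term of range $b$}:
$$
Tx(k)=\sum_{J=J_1\times\dots\times J_d}\chi_{J_1}(k_1)\cdots\chi_{J_d}(k_d)\,y_J,\qquad y_J=\Delta_{J_1}\cdots\Delta_{J_d}\,x(J).
$$
Call $x$ \emph{compatible} with $T$ if $\Delta_{J_q}y_J=y_J$ for all $J$ and $q$. For commuting filtrations every array is compatible.

Let $A$ be the set of directions of martingale kind, and write $J=(J_A,J_{A^c})$. Let $\M_A$ be the composition of the $\M_q$, $q\in A$, in a fixed order. Define the subadditive functional
$$
T^\#x=\max_{J_{A^c}}\ \M_A\Big|\sum_{J_A}y_J\Big| .
$$

\begin{lemma}\label{lem:term}
Let $T$ be a term of range $b$.

{\rm(i)} If $x$ is compatible, then $\max_k|Tx(k)|\le T^\#x$ and $\|T^\#x\|_2\le2^d(\sum_J\|y_J\|_2^2)^{1/2}$.

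{\rm(ii)} For every array $x$ and $p\in\{2,4\}$, $\|T^\#x\|_p\le C\|(\sum_kx_k^2)^{1/2}\|_p$, where $C$ depends only on $b$ and $d$.
\end{lemma}

\begin{proof}
Doob's inequality, iterated as in Cairoli (1970), gives
\begin{equation}\label{eq:doob}
\|T^\#x\|_p^p\le2^{dp}\sum_{J_{A^c}}\Big\|\sum_{J_A}y_J\Big\|_p^p,\qquad p\ge2 .
\end{equation}

(i) Fix $k$. At most one $J_{A^c}$ contributes to $Tx(k)$. For $q\in A$, take the last interval $J_q$ with $\tau_{J_q}\le k_q$ and let $i_q=\max\tilde J_q$. If there is no such interval, then $Tx(k)=0$. Otherwise compatibility gives $\chi_{J_q}(k_q)y_J=E^q_{i_q}y_J$ for every $J$. Hence $Tx(k)$ is zero or equals $(\prod_{q\in A}E^q_{i_q})\sum_{J_A}y_J$, which proves the first bound. For fixed $J_{A^c}$ the $y_J$ are orthogonal, again by compatibility. So \eqref{eq:doob} gives the second bound.

(ii) We use a standard randomization. Fix $J_{A^c}$. On an auxiliary space take independent signs $\theta^q_{J_q}$, $q\in A$, and put $\theta_J=\prod_{q\in A}\theta^q_{J_q}$. Let $\Theta_q=\sum_{J_q}\theta^q_{J_q}\Delta_{J_q}$ for $q\in A$, and $\Theta_q=\Delta_{J_q}$ for $q\notin A$. Then
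$$
\sum_{J_A}y_J=E_\theta\Big[\Theta_1\cdots\Theta_d\sum_{J_A}\theta_J\,x(J)\Big].
$$
Changing the signs of martingale differences is a bounded operation on $L^p$, with a bound depending only on $p$ (Burkholder, 1966). So the $\Theta_q$ are uniformly bounded on $L^p$. Khintchine's inequality, applied in each direction of $A$, now gives
$$
\Big\|\sum_{J_A}y_J\Big\|_p^p\le C\,E\Big(\sum_{J_A}x(J)^2\Big)^{p/2}.
$$
Insert this in \eqref{eq:doob}, and use $p/2\ge1$ and $x(J)^2\le b^d\sum_{k\in J}x_k^2$.
\end{proof}

The next proof applies, in each direction of type (MW), a dyadic decomposition that goes back to Peligrad and Utev (2005). Giraudo (2018) has a maximal inequality of this kind for stationary fields, and Merlev\`ede, Peligrad and Utev (2019) have one for non-stationary sequences.

\begin{prop}\label{prop:max}
A projective array satisfies $\|S^*\|_2\le6^d\sum_\lambda c_n(\lambda)$.

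Under {\rm(D)}, both $\|S^*\|_2$ and $\sum_kE\xi_k^2$ are bounded in $n$. Moreover, for each $\epsilon>0$ there are $b$ and $C$ such that, for all large $n$,
\begin{equation}\label{eq:dec}
S_k=\sum_TT\xi(k)+V_k,\qquad\|V^*\|_2\le\epsilon,\quad V^*=\max_k|V_k| .
\end{equation}
The sum has at most $C$ terms, all of range $b$. The restriction of $\xi$ to any set of sites is compatible with each of them.
\end{prop}

\begin{proof}
Suppose the array is $m$-dependent. Each residue class modulo $2m+1$ gives a martingale scheme of range $m+1$, with $J=\{a\}$, $\tau_J=a$ and $\tilde J=[a-m,a+m]$. Then $y_{\{k\}}=\xi_k$, and $S$ is the sum of $(2m+1)^d$ terms. The claims follow from Lemma~\ref{lem:term}(i), with $V=0$.

Suppose the array is projective. Fix $q$ and the coordinates other than $k_q=i$, and write $S_k=\sum_{a\le i}x_a$. If $q$ has type (H), then
$$
\sum_{a\le i}x_a=\sum_{\lambda_q\in\mathbb Z}\ \sum_{a\le i}P^q_{\{a-\lambda_q\}}x_a .
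$$
This gives one martingale scheme for each $\lambda_q$.

If $q$ has type (MW), let $U_l(i)$ be the sum of $(\Id-P^q_J)x(J)$ over the dyadic $J\subset[1,i]$ of length $2^l$. It vanishes for large $l$, so
$$
\sum_{a\le i}x_a=\sum_{a\le i}P^q_{\{a\}}x_a+\sum_{l\ge0}\big(U_l(i)-U_{l+1}(i)\big).
$$
The first sum on the right is a martingale scheme, which we assign to $\lambda_q=-1$. Let $J',J''$ run over the left and right halves of the dyadic intervals of length $2^{l+1}$. Since $P^q_{J'\cup J''}=P^q_{J'}+P^q_{J''}$,
\begin{align*}
U_l(i)-U_{l+1}(i)={}&\sum_{\max J''\le i}P^q_{J''}x(J')+\sum_{\max J''\le i}P^q_{J'}x(J'')\\
&+\sum_{\max J'\le i<\max J''}(\Id-P^q_{J'})x(J').
\end{align*}
These are two martingale schemes and one boundary scheme, which we assign to $\lambda_q=l$.

Every scheme above satisfies $\Delta_J=\Delta_J\Pi_J$, and has range $2^{m+1}$ if $|\lambda_q|\le m$. Applying the identities in the $d$ directions in turn writes $S$ as a series with at most $3^d$ terms $T\xi$ for each $\lambda$. By Lemma~\ref{lem:term}(i), each has $\|\max_k|T\xi(k)|\|_2\le2^dc_n(\lambda)$. So the series converges absolutely and the maximal inequality holds. Keeping the terms with $|\lambda|_\infty\le m$, for large $m$, gives \eqref{eq:dec}.

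Finally, $\xi_k$ is the sum of its projections over those $\lambda$ with $\lambda_q\in\{-1,0\}$ in the directions of type (MW). Minkowski's inequality gives $(\sum_kE\xi_k^2)^{1/2}\le\sum_\lambda c_n(\lambda)$.
\end{proof}

\begin{lemma}\label{lem:A}
If {\rm(D)} holds and $\omega_n\to0$ in probability, then {\rm(A)} holds.
\end{lemma}

\begin{proof}
Take \eqref{eq:dec}. Fix $q$ and the coordinates other than $k_q=i$, and write the decomposition as $Y_i=Y'_i+V_i$. If $j\le j'$ are multiples of $b$ in $[0,N_q]$, then
$$
Y'_j\text{ is }\F^q_{j+b}\text{-measurable}\qquad\text{and}\qquad E^q_{j-b}(Y'_{j'}-Y'_j)=0 .
$$
Indeed, terms of boundary kind in direction $q$ vanish at $j$ and $j'$. For the others, use compatibility and $\tilde J\subset(\tau_J-b,\tau_J+b]$.

Let $N'$ be the largest multiple of $b$ in $[0,N_q]$. Given $i$, put
$$
i_-=\max\{0,\ b\lfloor i/b\rfloor-b\},\qquad i_+=\min\{N',\ b\lceil i/b\rceil+b\}.
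$$
Then $|i_\pm-i|\le2b$, $E^q_iY'_{i_-}=Y'_{i_-}$ and $E^q_i(Y'_{N'}-Y'_{i_+})=0$. Consequently
\begin{align*}
E^q_iY_{N_q}-Y_i={}&E^q_i\big[(Y_{N_q}-Y_{N'})+(Y_{i_+}-Y_{i_-})+V_{N'}-V_{i_+}+V_{i_-}\big]\\
&+(Y_{i_-}-Y_i)-V_{i_-}.
\end{align*}
So $\rho_n\le Z+\max_q\M_qZ$, where $Z=5b\,\omega_n+3V^*$. Since $\omega_n\le2S^*$ is bounded in $L^2$, it tends to zero in $L^{3/2}$. Thus $\limsup_n\|\rho_n\|_{3/2}\le3(1+3d)\epsilon$, and $\epsilon$ is arbitrary.
\end{proof}

\section{Invariance Principle}\label{sec:ip}

We first give conditions under which the jumps vanish. For a partition $\I$ of $\{1,\dots,N_q\}$ into intervals, put
$$
e_I=\sum_{k:\,k_q\in I}\xi_k^2,\qquad L_n(\I,\eta)=\sum_{I\in\I}E\big[e_I1\{e_I>\eta\}\big].
$$
Let $\I^q_0$ be the partition into singletons. For $K\ge1$, let $\I^q_K$ be the partition with cut points $\lfloor jN_q/K\rfloor$. The two Lindeberg conditions are, for all $q$ and all $\eta>0$,
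\begin{gather}
\lim_nL_n(\I^q_0,\eta)=0,\tag{L$_0$}\\
\lim_{K\to\infty}\limsup_nL_n(\I^q_K,\eta)=0.\tag{L}
\end{gather}
For $d=1$, (L$_0$) is the classical Lindeberg condition. Refining a partition decreases $L_n$, so (L) implies (L$_0$).

Condition (L) holds if $\xi_k=\nu_{n,k}/\sqrt{N_1\cdots N_d}$ with $\{\nu_{n,k}^2\}$ uniformly integrable, as assumed by Tseng (2019). Indeed, $e_I$ is then $|I|/N_q$ times an average of the $\nu_{n,k}^2$, and such averages are uniformly integrable.

\begin{lemma}\label{lem:lind}
Assume {\rm(D)}. Under {\rm(L$_0$)}, $\omega_n\to0$ in $L^2$. Under {\rm(L)}, the sequence $\{X_n\}$ is tight, its weak limits are continuous, and $\{(S^*)^2\}$ is uniformly integrable.
\end{lemma}

\begin{proof}
We truncate and use fourth moments, as in Billingsley (1968, Section 23) and Tseng (2019), but we truncate whole slabs. Take \eqref{eq:dec}, a direction $q$ and a partition $\I$. For $k_q\in I\in\I$, put $\xi'_k=\xi_k1\{e_I\le\eta\}$ and $\xi''_k=\xi_k-\xi'_k$.

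Let $\omega_n(\I)$ be the maximum of $|S_k-S_{k'}|$ over all $I=(i_0,i_1]\in\I$ and all $k,k'$ that differ only in coordinate $q$, with $i_0\le k_q,k'_q\le i_1$. For such a pair, $T\xi(k)-T\xi(k')$ is unchanged if $\xi$ is restricted to the slab $I^+=\{j:i_0-b<j_q\le i_1\}$. By Lemma~\ref{lem:term}(i) and subadditivity,
$$
\omega_n(\I)\le2V^*+2\sum_T\Big(\max_IT^\#(\xi'1_{I^+})+\max_IT^\#(\xi''1_{I^+})\Big).
$$
Each $I^+$ meets at most $b+1$ slabs of the partition, and each slab meets at most $b+1$ of the sets $I^+$. So Lemma~\ref{lem:term}(ii) gives
$$
\sum_IE\big[T^\#(\xi'1_{I^+})\big]^4\le C\eta\sum_kE\xi_k^2,\qquad
\sum_IE\big[T^\#(\xi''1_{I^+})\big]^2\le C\,L_n(\I,\eta).
$$
Hence, for large $n$ and with $C_\epsilon$ independent of $n$, $\I$ and $\eta$,
$$
\|\omega_n(\I)\|_2\le2\epsilon+C_\epsilon\big(\eta^{1/4}+L_n(\I,\eta)^{1/2}\big).
$$
Since $\omega_n=\max_q\omega_n(\I^q_0)$, the first claim follows on letting $n\to\infty$, then $\eta\to0$, then $\epsilon\to0$.

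Under (L) we obtain in the same way $\lim_K\limsup_n\|\omega_n(\I^q_K)\|_2=0$. If $|s-t|_\infty\le1/K$, then $|X_n(s)-X_n(t)|\le2\sum_q\omega_n(\I^q_K)$. As $X_n(0)=0$, this proves tightness and continuity of the limits.

Finally take $\eta=1$ and $\I=\I^1_K$. Then
$$
S^*\le\sum_TT^\#\xi'+\Big(V^*+\sum_TT^\#\xi''\Big).
$$
For fixed $K$ the first sum is bounded in $L^4$, because $\sum_k(\xi'_k)^2\le K$. The bracket has $L^2$ norm at most $2\epsilon$ if $K$, and then $n$, is large. This gives uniform integrability.
\end{proof}

The first theorem does not use (D). Its second part shows that (A) is necessary whenever $S^*$ is bounded in $L^2$.

\begin{theorem}\label{thm:general}
{\rm(i)} If {\rm(A)}, {\rm(M$_2$)} and {\rm(M$_p$)} hold for some $p\in(0,\infty)\setminus\{2\}$, then $X_n\Rightarrow W_\mu$.

{\rm(ii)} If $X_n\Rightarrow W_\mu$ and $\sup_n\|S^*\|_2<\infty$, then {\rm(M$_p$)} holds for every $p\in(0,2)$, and {\rm(A)} holds for suitable filtrations on an extension of the probability space.
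\end{theorem}

\begin{proof}
(i) Let $M$ be a subsequential limit given by Lemma~\ref{lem:limit}. Put $a=\min(p,2)$ and $b=\max(p,2)$. For every box, uniform integrability gives $E|M(R)|^a=\gamma_a\mu(R)^{a/2}$, and Fatou's lemma gives $E|M(R)|^b\le\gamma_b\mu(R)^{b/2}$. By Lemma~\ref{lem:two}, each $M^B$ has the law of $\beta\circ v_B$. By Proposition~\ref{prop:sheet}, $M$ has the finite-dimensional laws of $W_\mu$. So these laws converge along the whole sequence, and Proposition~\ref{prop:tight} applies.

(ii) The first assertion follows from uniform integrability. By Skorohod's representation and continuity of $W_\mu$, an extension of the space carries copies $W_n$ of $W_\mu$ such that $Z_n=\sup_t|X_n(t)-W_n(t)|\to0$ in probability. Being bounded in $L^2$, $Z_n$ tends to zero in $L^{3/2}$. With $\F^q_i=\sigma(W_n(t):t_q\le i/N_q)$ we have $\rho_n\le Z_n+\max_q\M_qZ_n$.
\end{proof}

We come to the main result.

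\begin{theorem}\label{thm:main}
Assume {\rm(D)} and {\rm(M$_2$)}, and fix $p\in(0,2)$. The following are equivalent.
\begin{itemize}
\item[\rm(a)] $X_n\Rightarrow W_\mu$.
\item[\rm(b)] $\omega_n\to0$ in probability, and $X_n(R)\Rightarrow N(0,\mu(R))$ for every box $R$.
\item[\rm(c)] $\omega_n\to0$ in probability, and {\rm(M$_p$)} holds.
\end{itemize}
Condition {\rm(c)} with any $p>2$ also implies {\rm(a)}. The requirement on $\omega_n$ may be omitted throughout if {\rm(L$_0$)} holds or if the array is $0$-dependent.
\end{theorem}

\begin{proof}
Since $W_\mu$ is continuous and $\min_qN_q\to\infty$, (a) implies (b). Since $X_n(R)$ is bounded in $L^2$, (b) implies (c). For any $p\ne2$, (c) implies (a) by Lemma~\ref{lem:A} and Theorem~\ref{thm:general}(i). Under (L$_0$) the jumps vanish by Lemma~\ref{lem:lind}. For a $0$-dependent array $\rho_n=0$, so Theorem~\ref{thm:general}(i) applies directly.
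\end{proof}

\begin{theorem}\label{thm:cond}
Assume {\rm(D)} and {\rm(L)}. Fix $p\in(0,2)$ and an integer $h\ge0$. The following are equivalent.
\begin{itemize}
\item[\rm(a)] $X_n\Rightarrow W_\mu$.
\item[\rm(b)] {\rm(M$_2$)} and {\rm(M$_p$)} hold.
\item[\rm(c)] For every box $R=(s,t]$, $\ E\big[X_n(R)^2\,\big|\,\F^1_{\lfloor N_1s_1\rfloor-h}\big]\to\mu(R)$ in $L^1$.
\end{itemize}
In particular, if {\rm(c)} holds, then so does its analogue in every other direction.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:lind} and~\ref{lem:A}, (A) holds and $\{(S^*)^2\}$ is uniformly integrable. Hence (a) implies (b), and (b) implies (a) by Theorem~\ref{thm:main}. Below we write $R=(s_1,t_1]\times B$.

Assume (c). Taking expectations gives (M$_2$). Let $M$ be a subsequential weak limit. It is continuous by Lemma~\ref{lem:lind} and an orthomartingale by Lemma~\ref{lem:limit}. Let $\phi$ be a bounded continuous function of the values of a field at finitely many points with first coordinate less than $s_1$. For large $n$, $\phi(\tilde X^1_n)$ is $\F^1_{\lfloor N_1s_1\rfloor-h}$-measurable. So (c), (A) and uniform integrability give
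$$
E\big[\phi(M)\,(M(R)^2-\mu(R))\big]=0 .
$$
By continuity of $M$, the variables $\phi(M)$ generate $\G^1_{s_1}$. Thus $(M^B)^2-v_B$ is a martingale, and L\'evy's characterization shows that $M(R)$ is $N(0,\mu(R))$. This holds for every subsequential limit, so (M$_p$) follows, and with it (b).

Assume (a), and take any events $H_n\in\F^1_{\lfloor N_1s_1\rfloor-h}$. Let $(1_H,W)$ be a subsequential weak limit of $(1_{H_n},X_n)$. Repeat the last step of the proof of Lemma~\ref{lem:limit} with $\phi$ multiplied by $1_{H_n}$. This shows that $(W^B_u)_{u\ge s_1}$ is a martingale for $\sigma(H)\vee\G^1_u$. It is continuous and square integrable, with quadratic variation $v_B$, so $E[1_HW(R)^2]=P(H)\mu(R)$. By uniform integrability,
$$
E\big[1_{H_n}(X_n(R)^2-\mu(R))\big]\to0 .
$$
Apply this to the event where the conditional expectation in (c) exceeds $\mu(R)$, and to its complement. This proves (c). The last assertion follows because the hypotheses are symmetric in the directions.
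\end{proof}

The setting of Tseng (2019) is the $m$-dependent case with $d=2$, $N=(n,n)$, $\xi_{ij}=\nu_{ij}/n$, uniformly integrable $\nu_{ij}^2$, and $\mu$ a multiple of Lebesgue measure. Theorem~\ref{thm:cond} decides exactly when the invariance principle holds there.

In the following examples $d=2$, $N=(n,n)$ and $\mu$ is Lebesgue measure. The variables $\varepsilon_i$, $\zeta_j$ and $\kappa_{ij}$ are independent symmetric signs, and all other random inputs are independent of them. The filtration $\F_{i,j}$ reveals the inputs with row index at most $i$ and column index at most $j$.

\begin{example}[Quadrants cannot replace half-spaces]\label{ex:product}
Take the product field $\nu_{ij}=\varepsilon_i\zeta_j$ of Wang and Woodroofe (2013). It is bounded and $0$-dependent, and its filtration commutes. Its partial sums are $a_ib_j$, where $a$ and $b$ are independent simple random walks. Thus $E(a_nb_n)^2=n^2$ and
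$$
n^{-2}E\big[(a_{k_1+n}b_{k_2+n}-a_{k_1}b_{k_2})^2\,\big|\,\F_{k_1,k_2}\big]=1+(a_{k_1}^2+b_{k_2}^2)/n\to1 .
$$
The same limit holds for any smaller $\sigma$-field. So the hypotheses of Theorem 4.1 of Tseng (2019) are met. However, $X_n$ converges to $\beta_1(t_1)\beta_2(t_2)$, a product of independent Brownian motions. Condition (M$_1$) detects the failure, since $E|X_n(R)|\to(2/\pi)\mu(R)^{1/2}$.
\end{example}

\begin{example}[Boxes anchored at the origin do not suffice]
Define a planar martingale by $Z_0=0$, $Z_1=(\zeta_1,0)$ and $Z_{j+1}=Z_j+\zeta_{j+1}Z_j^\perp/|Z_j|$, where $\perp$ denotes rotation by a right angle. Then $|Z_j|^2=j$. Let $g_i$ be independent standard normal vectors in $\mathbb R^2$, and put $\nu_{ij}=\langle g_i,Z_j-Z_{j-1}\rangle$.

This field is $0$-dependent with $N(0,1)$ entries, so (D), (L) and (M$_2$) hold. Its sum over $[1,i]\times[1,j]$ is exactly $N(0,ij)$. Yet the matrix $(X_n(i/3,j/3))_{1\le i,j\le3}$ has rank at most two, while the same matrix for the Brownian sheet is a.s.\ invertible. So the invariance principle fails.
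\end{example}

\begin{example}[The jump condition is needed when $m\ge1$]
Let $\tau$ be uniform on $\{1,\dots,n-1\}$ and known from the start. Put
$$
z_{ij}=n^{-1/2}1\{\tau=i\}\varepsilon_i\zeta_j,\qquad\xi_{ij}=\kappa_{ij}/n+z_{ij}-z_{i-1,j}.
$$
The array is $1$-dependent, with $\sum E\xi_{ij}^2=3$ and $|\xi_{ij}|\le2n^{-1/2}$. In particular the individual entries satisfy the classical Lindeberg condition. The contribution of $z$ to $X_n(R)$ has second moment at most $2/(n-1)$, so (M$_p$) holds for all $p\le2$. But $S_{\tau,n}-S_{\tau-1,n}\Rightarrow N(0,1)$, so the jumps do not vanish and the invariance principle fails.
\end{example}

\section{Conclusion}

For non-stationary fields satisfying (D), once the jumps vanish and the second moments of the box sums converge, one more unconditional moment decides whether the partial sums converge to the Brownian sheet. Under (L), an equivalent test uses conditional second moments in one direction. For a panel satisfying these conditions, that direction can be time, so the test conditions only on the past of the cross-section.

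\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Aldous, D. (1989). Stopping times and tightness II. \emph{Ann. Probab.} 17, 586--595.
\item Bickel, P. J. and M. J. Wichura (1971). Convergence criteria for multiparameter stochastic processes and some applications. \emph{Ann. Math. Statist.} 42, 1656--1670.
\item Billingsley, P. (1968). \emph{Convergence of Probability Measures}. Wiley.
\item Bradley, R. C. and C. Tone (2017). A central limit theorem for non-stationary strongly mixing random fields. \emph{J. Theoret. Probab.} 30, 655--674.
\item Burkholder, D. L. (1966). Martingale transforms. \emph{Ann. Math. Statist.} 37, 1494--1504.
\item Cairoli, R. (1970). Une in\'egalit\'e pour martingales \`a indices multiples et ses applications. \emph{S\'eminaire de Probabilit\'es IV}, 1--27. Springer.
\item Cuny, C., J. Dedecker and F. Merlev\`ede (2026). On the weak invariance principle for random fields with commuting filtrations under $L^1$-projective criteria. \emph{Electron. J. Probab.} 31. arXiv:2503.20380.
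\item Dedecker, J. and F. Merlev\`ede (2002). Necessary and sufficient conditions for the conditional central limit theorem. \emph{Ann. Probab.} 30, 1044--1081.
\item Dehling, H., M. Denker and W. Philipp (1986). Central limit theorems for mixing sequences of random variables under minimal conditions. \emph{Ann. Probab.} 14, 1359--1370.
\item Giraudo, D. (2018). Invariance principle via orthomartingale approximation. \emph{Stoch. Dyn.} 18. arXiv:1702.08288.
\item Jacod, J. and P. Protter (2012). \emph{Discretization of Processes}. Springer.
\item Loynes, R. M. (1976). A criterion for tightness for a sequence of martingales. \emph{Ann. Probab.} 4, 859--862.
\item McLeish, D. L. (1977). On the invariance principle for nonstationary mixingales. \emph{Ann. Probab.} 5, 616--621.
\item Merlev\`ede, F., M. Peligrad and S. Utev (2019). Functional CLT for martingale-like nonstationary dependent structures. \emph{Bernoulli} 25. arXiv:1803.11106.
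\item Peligrad, M. and S. Utev (2005). A new maximal inequality and invariance principle for stationary sequences. \emph{Ann. Probab.} 33, 798--815.
\item Peligrad, M. and S. Utev (2006). Another approach to Brownian motion. \emph{Stochastic Process. Appl.} 116. arXiv:math/0510513.
\item Peligrad, M. and N. Zhang (2018). On the normal approximation for random fields via martingale methods. \emph{Stochastic Process. Appl.} 128. arXiv:1702.01143.
\item Tseng, M. C. (2019). A 2-dimensional functional central limit theorem for non-stationary dependent random fields. arXiv:1910.02577.
\item Voln\'y, D. (2015). A central limit theorem for fields of martingale differences. \emph{C. R. Math. Acad. Sci. Paris} 353, 1159--1163.
\item Voln\'y, D. (2019). On limit theorems for fields of martingale differences. \emph{Stochastic Process. Appl.} 129. arXiv:1803.09100.
\item Voln\'y, D. and Y. Wang (2014). An invariance principle for stationary random fields under Hannan's condition. \emph{Stochastic Process. Appl.} 124, 4012--4029.
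\item Wang, Y. and M. Woodroofe (2013). A new condition for the invariance principle for stationary random fields. \emph{Statist. Sinica} 23, 1673--1696.
\end{list}

\end{document}
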